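# Information Losses in Learned Representations from Sampling and Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, to within a factor of $e$, how much label information an efficient learner can guarantee to pass through a bottleneck. Let the representation have $K=e^R$ levels, and suppose that the best such representation holds $R-\Delta$ nats about the label. Sampling is not the obstacle to finding it. For fixed $\Delta$ and large $R$, exact optimization retains nearly all of this information from a dataset whose size is linear in the alphabet sizes and independent of $R$. From a dataset of the same order, a polynomial-time algorithm retains nearly $e^{-\Delta}R$ nats. Under the Small-Set Expansion Hypothesis, it is NP-hard to guarantee $e^{1-\Delta}R$ nats, even when the distribution is known exactly. Thus, up to this constant, each bit wasted by the best representation halves what efficient training can promise. The barrier extends to stochastic hidden layers of any fixed width with bounded activations and Gaussian noise.

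## I. Introduction

A good representation is of no use to a learner that cannot find it. The learner may have too few samples to recognize it, or too little time to search for it. Either way, information about the label is lost. This paper measures both losses on the same scale.

The question comes from the information bottleneck [1], which asks for a short description $Z$ of an input $X$ that is informative about a label $Y$. The information theoretic account of deep learning makes two claims about such descriptions. The first is that they can be learned from modest amounts of data [2], [3]. In this direction, Foggo, Yu, Shi and Gao [4] argued that sampling losses should grow linearly with the information in $Z$, where earlier bounds grew exponentially. The second claim, proposed in [5] and contested in [6], is that training actually finds a nearly optimal bottleneck. The comparison between learned and optimal representations in [4] assumes that this optimization has been carried out.

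We show that the optimization can lose almost everything, even where sampling loses almost nothing. Let $Z$ have $e^R$ levels, and let the best achievable value of $I(Y;Z)$ be $R-\Delta$. We prove three results.

1. Exact optimization on a dataset of linear size retains nearly $R$ nats, when $\Delta$ is fixed and $R$ is large (Theorem 1).
2. A semidefinite program followed by one random layer retains nearly $e^{-\Delta}R$ nats, whenever $R-\Delta$ is at least a large constant. Its sampling loss is linear in $R$ (Theorem 2).
3. Under a standard complexity hypothesis, no efficient algorithm can guarantee $e^{1-\Delta}R$ nats, however much data it has (Theorem 3 and Corollary 1).

For example, the existence of a 20-bit representation holding 14 bits about the label does not let an efficient learner guarantee even one bit. To our knowledge, these are the first matching upper and lower bounds on the approximability of bottleneck clustering. Earlier hardness results excluded only exact or very accurate solutions.

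Section II fixes notation and Section III reviews earlier work. The bounds are proved in Section IV and compared numerically in Section V. Section VI concludes. The lemmas are proved in the Appendix.

## II. Notation and Assumptions

The pair $(X,Y)$ has distribution $\mathbb P$ on a finite set $\mathcal X\times\mathcal Y$, and $n=|\mathcal X|+|\mathcal Y|$. Both alphabets may be large, as when $X$ is a word and $Y$ is its context. Logarithms are natural and $h$ is the binary entropy function. An *encoder* is a conditional distribution $p(z|x)$, so that $Y-X-Z$ is a Markov chain.

An encoder has *$K$ levels* if $Z\in[K]=\{1,\dots,K\}$. We take $2\le K\le|\mathcal X|$ and write
$$R=\log K,\qquad I_K^*=\max_{K\text{-level encoders}}I(Y;Z).$$
Since $I(Y;Z)$ is convex in the encoder, a deterministic encoder attains the maximum.

The *size* of a general encoder is $\int\max_xp(z|x)\,dz$, with a sum when $Z$ is discrete. Its logarithm is the maximal leakage of [7]. A $K$-level encoder has size at most $K$. A layer of $w$ units with activations in $[-1,1]$ and independent Gaussian noise of variance $\sigma^2$ has size at most $\big(1+2/(\sigma\sqrt{2\pi})\big)^w$, whatever network computes the activations.

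A learner receives an estimate $\hat{\mathbb P}$ of $\mathbb P$ as a table, and its running time is measured in the length of that table. Hats mark quantities computed under $\hat{\mathbb P}$. We treat Gaussian sampling as exact.

For a nonnegative random variable $f$, let
$$\operatorname{Ent}(f)=\mathbb E[f\log f]-\mathbb Ef\,\log\mathbb Ef .$$
This functional is convex and positively homogeneous, and hence subadditive. For any encoder,
$$I(X;Z)=\int\operatorname{Ent}\big(p(z|X)\big)\,dz,\qquad I(Y;Z)=\int\operatorname{Ent}\big(\mathbb E[p(z|X)\mid Y]\big)\,dz. \tag{1}$$

## III. Background

### A. The Bottleneck with Finitely Many Levels

Finding an encoder that attains $I_K^*$ is the clustering form of the information bottleneck [8], [9]. It is also the problem of designing a quantizer of maximal mutual information [10]. An optimal encoder satisfies $I_K^*\le I(X;Z)\le R$. The gap $R-I_K^*$ is therefore the capacity that is either unused or spent on features of $X$ irrelevant to $Y$. Throughout, $\Delta$ is an upper bound on this gap.

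### B. Losses from Sampling

For an encoder fixed in advance, the bound of [2] on $|I(Y;Z)-\hat I(Y;Z)|$ grows polynomially in $K$, and so exponentially in $R$. The bounds of [3] for learned encoders include the information that the encoder holds about the training set. We will use a weak measure of estimation error, which reaches all encoders at once.

**Definition 1.** The *discrepancy* of $\hat{\mathbb P}$ is
$$\zeta=\max_{a:\mathcal X\to\{\pm1\},\ b:\mathcal Y\to\{\pm1\}}(\mathbb E-\hat{\mathbb E})[a(X)b(Y)].$$

In the model of [4], where only $\mathbb P_{Y|X}$ is estimated, $\zeta$ is at most twice the expected total variation of that estimate. The use of Grothendieck's inequality in the next lemma follows Guédon and Vershynin [11].

**Lemma 1.** *(i) The $X$-marginals of $\mathbb P$ and $\hat{\mathbb P}$ are within $\zeta/2$ in total variation, and so are the $Y$-marginals.*

*(ii) For Euclidean vectors $u_y,v_x$ of norm at most one, $|(\mathbb E-\hat{\mathbb E})\langle u_Y,v_X\rangle|\le1.8\,\zeta$.*

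*(iii) If $\hat{\mathbb P}$ is the empirical distribution of $m$ independent samples, then $\mathbb E\zeta\le1.2\sqrt{n/m}$.*

### C. Losses from Computation

For binary labels, $I_K^*$ can be attained by dynamic programming [10], and approximated within a factor close to $1-1/e$ in nearly linear time [12]. In general the exact problem is NP-hard [13], and minimizing $H(Y|Z)$ is APX-hard [14]. The version constrained only through $I(X;Z)$ was recently shown to be NP-hard to solve within an inverse polynomial additive error [15].

There are polylogarithmic approximations for the complementary objectives $I(X;Y)-I(Y;Z)$ [16] and $H(Y|Z)$ [17]. They give no lower bound on $I(Y;Z)$ once the best encoder discards a constant fraction of $I(X;Y)$. These results leave open whether an efficient algorithm can always retain most of $I_K^*$.

### D. Small-Set Expansion

Identify a regular graph on a vertex set $V$ with its symmetric random walk matrix $G$. Measures, inner products and norms on $V$ refer to the uniform distribution. The following hypothesis is due to Raghavendra and Steurer [18]. It is widely used and remains unproved.

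**Small-Set Expansion Hypothesis (SSEH).** *For every $\eta>0$ there is $\delta\in(0,\eta]$ such that it is NP-hard to distinguish the following cases.*

- *YES: some set $S$ of measure $\delta$ has $\langle1_S,G1_S\rangle\ge(1-\eta)\delta$.*
- *NO: every set $S$ of measure $\delta$ has $\langle1_S,G1_S\rangle\le\eta\delta$.*

Requiring $\delta\le\eta$ is no restriction, since a random set shows that large NO instances cannot exist otherwise. We may also assume that $\delta|V|$ is an integer and is at least $2$.

**Lemma 2.** *In the NO case, every set $U$ of measure at most $C\delta$, with $C\ge1$, satisfies $\|G1_U\|^2\le11C^2\eta\delta$.*

## IV. New Bounds on Retained Information

### A. Exact Optimization - Theorem and Proof

We first remove all limits on computation, which isolates the effect of sampling.

**Theorem 1.** *Suppose $I_K^*\ge R-\Delta$. Let $\hat{\mathbb P}$ be the empirical distribution of $m\ge K$ independent samples, and let $\hat Z$ maximize $\hat I(Y;Z)$ over $K$-level encoders. For every $\Lambda>1$,*
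$$\mathbb E\,I(Y;\hat Z)\ \ge\ R\left(1-\frac{\Delta+1}{\log\Lambda}-3\sqrt{\frac{\Lambda n}{m}}\right)-(\Delta+1)-\log(4\Lambda).$$

*Proof.* Let $Z^*$ be a deterministic optimal encoder. Concavity of conditional entropy gives $\mathbb E\hat H(Z^*|Y)\le H(Z^*|Y)$. Also,
$$H(Z^*)-\mathbb E\hat H(Z^*)=\mathbb E\,D(\hat{\mathbb P}_{Z^*}\|\mathbb P_{Z^*})\le\mathbb E\,\chi^2(\hat{\mathbb P}_{Z^*}\|\mathbb P_{Z^*})\le\frac{K-1}{m}\le1.$$
So $\hat\Delta:=R-\hat I(Y;\hat Z)$ has mean at most $\Delta+1$. It is the sum of the nonnegative terms $R-\hat H(\hat Z)$ and $\hat H(\hat Z|Y)$, and therefore bounds each of them.

Let $\mathcal L(y)=\{z:\hat p(z|y)\ge1/\Lambda\}$, with $\mathcal L(y)$ empty if $y$ was not observed. This list has at most $\Lambda$ elements. By Markov's inequality, $\hat{\mathbb P}(\hat Z\notin\mathcal L(Y))\le\hat\Delta/\log\Lambda$. Apply Lemma 1(ii) with $v_x=p(\cdot|x)$ and $u_y=1_{\mathcal L(y)}/\sqrt\Lambda$ to obtain
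$$\mathbb P(\hat Z\notin\mathcal L(Y))\le\hat\Delta/\log\Lambda+1.8\sqrt\Lambda\,\zeta .$$
Fano's inequality for lists gives
$$H(\hat Z|Y)\le\log(2\Lambda)+R\,\mathbb P(\hat Z\notin\mathcal L(Y)).$$
Lemma 1(i), together with Fano's inequality for a maximal coupling, gives
$$H(\hat Z)\ge\hat H(\hat Z)-\zeta R/2-\log2\ge R-\hat\Delta-\zeta R/2-\log 2 .$$
Subtract, take expectations, and use Lemma 1(iii). ∎

In particular, for fixed $\Delta$ and $\epsilon$, a dataset of $C(\Delta,\epsilon)\,n$ samples retains $(1-\epsilon)R$ nats for all large $R$. The constant does not depend on $R$.

### B. Efficient Optimization - Intuition and Setup

Draw two inputs independently, given a common label. If $I(Y;Z^*)\ge R-\Delta$, they receive the same level with probability at least $e^{-\Delta}$. This is a statement about inner products, so a semidefinite program can find vectors that do as well. We then turn the vectors into levels with the Gaussian rounding of Frieze and Jerrum [19]. The work lies in showing that this rounding converts each unit of correlation into nearly $R$ nats.

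> **Construction 1 (Semidefinite Encoder).** Fix $A\ge1$. Over vectors $u_y,v_x$ of norm at most one, maximize
> $$\hat{\mathcal V}(u,v)=\hat{\mathbb E}\big[2\langle u_Y,v_X\rangle-\|u_Y\|^2\big]\quad\text{subject to}\quad\hat{\mathbb E}[v_Xv_X^{\top}]\preceq\tfrac AK\,\mathrm{Id},$$
> to additive accuracy $1/K$. Draw independent standard Gaussian vectors $w_1,\dots,w_K$ once. On input $x$, draw independent standard Gaussians $N_1,\dots,N_K$ and output
> $$Z=\arg\max_{z\in[K]}\Gamma_z,\qquad\Gamma_z=\langle w_z,v_x\rangle+\sqrt{1-\|v_x\|^2}\,N_z. \tag{2}$$

The constraint says that the matrix with entries $\hat p(x)\hat p(x')\langle v_x,v_{x'}\rangle$ is dominated by $(A/K)\operatorname{diag}(\hat p)$. The problem is therefore a semidefinite program in the Gram matrix, and it can be solved in polynomial time.

To output a table, draw the $N_z$ once for each $x$. By convexity, this cannot lower the expected value of $I(Y;Z)$.

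Let $\mu$ be the expected maximum of $K$ independent standard Gaussians. It is standard that $\mu^2\le2R$ and that $\mu^2/(2R)\to1$ as $K\to\infty$.

**Lemma 3.** *Let $(X,Y)$ have any distribution on $\mathcal X\times\mathcal Y$. Suppose that $\|v_x\|\le1$ and $\mathbb E[v_Xv_X^\top]\preceq(A/K)\,\mathrm{Id}$, with $A\ge1$. Then the encoder (2) satisfies*
$$\mathbb E_w\,I(Y;Z)\ \ge\ \Big(\frac{\mu^2}2-112A\Big)\,\mathbb E\big\|\mathbb E[v_X|Y]-\mathbb Ev_X\big\|^2 .$$

### C. Efficient Optimization - Theorem and Proof

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is a constant $c_0$ with the following property. If $I_K^*\ge R-\Delta\ge c_0$, then Construction 1 with $A=\lceil4/\epsilon\rceil$, run on any estimate of discrepancy $\zeta$, satisfies*
$$\mathbb E_w\,I(Y;Z)\ \ge\ \big((1-\epsilon)e^{-\Delta}-10\,\zeta\big)R .$$
*From $m$ independent samples it retains at least $\big((1-\epsilon)e^{-\Delta}-12\sqrt{n/m}\big)R$ nats in expectation.*

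*Proof.* We may assume that $\zeta\le1/10$. Let $\mathcal V$ denote the objective computed under $\mathbb P$. By Lemma 1, $|\mathcal V-\hat{\mathcal V}|\le4.1\zeta$ at every feasible point.

We first exhibit a good feasible point. Let $f$ be a deterministic optimal encoder, and put $\hat p_z=\hat{\mathbb P}(f(X)=z)$ and $\pi_y(z)=\mathbb P(f(X)=z\mid Y=y)$. With $e_1,\dots,e_K$ the standard basis, define
$$v_x^*=\frac{e_{f(x)}}{\sqrt{1+K\hat p_{f(x)}/A}},\qquad u_y^*=\mathbb E[v_X^*\mid Y=y],$$
where $u_y^*=0$ for labels of probability zero. The matrix $\hat{\mathbb E}[v_X^*v_X^{*\top}]$ is diagonal with entries at most $A/K$, so this point is feasible.

Let $q_z=(1/K+\hat p_z/A)/(1+1/A)$, which is a probability vector. Two applications of Jensen's inequality give
$$K(1+1/A)\,\mathcal V(u^*,v^*)=\mathbb E\sum_z\frac{\pi_Y(z)^2}{q_z}\ge e^{\mathbb ED(\pi_Y\|q)}\ge e^{I_K^*}\ge Ke^{-\Delta}.$$
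The computed solution therefore satisfies
$$\mathcal V(u,v)\ge(1-\epsilon/4)e^{-\Delta}-8.2\zeta-1/K. \tag{3}$$

The matrix constraint holds under $\hat{\mathbb P}$ but need not hold under $\mathbb P$. We repair this by conditioning. Given $(X,Y)=(x,y)$, let the bit $F$ equal one with probability $\min\{1,\hat p(x)/p(x)\}$, independently of the encoder. Then $\tau:=\mathbb P(F=0)\le\zeta/2$.

Let $\mathbb Q$ be the law of $(X,Y)$ given $F=1$. Since $\mathbb Q_X\le2\hat{\mathbb P}_X$, Lemma 3 applies to $\mathbb Q$ with $2A$ in place of $A$, and $\|\mathbb E_{\mathbb Q}v_X\|^2\le2A/K$. We use the inequality $2\langle u,v\rangle-\|u\|^2\le\|v\|^2$ twice, first for the conditional mean and then on the event $F=0$. This gives
$$\begin{aligned}(1-\tau)\,\mathbb E_{\mathbb Q}\big\|\mathbb E_{\mathbb Q}[v_X|Y]-\mathbb E_{\mathbb Q}v_X\big\|^2&\ge(1-\tau)\,\mathbb E_{\mathbb Q}\big[2\langle u_Y,v_X\rangle-\|u_Y\|^2\big]-2A/K\\&\ge\mathcal V(u,v)-\tau-2A/K .\end{aligned} \tag{4}$$
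Conditioning on $F$ costs little, because
$$I(Y;Z)\ge I(Y;Z|F)-h(\tau)\ge(1-\tau)I_{\mathbb Q}(Y;Z)-\tau R-1/K . \tag{5}$$
Here we used $h(\tau)-\tau R\le\log(1+e^{-R})$.

Finally, $R\ge c_0$ and $1/K\le e^{-c_0}e^{-\Delta}$. We can thus choose $c_0\ge1$, depending only on $\epsilon$, so that
$$(1-\epsilon/4)R\le\mu^2/2-224A\le R,\qquad(2A+2)/K\le(\epsilon/2)e^{-\Delta}.$$
Lemma 3 and (3)–(5) now yield
$$\mathbb E_wI(Y;Z)\ge\Big((1-\epsilon/4)^2e^{-\Delta}-\frac{2A+2}K-9.2\zeta\Big)R,$$
which implies the first claim. The second follows from Lemma 1(iii). ∎

### D. The Computational Barrier - Intuition and Setup

We now build distributions on which the factor $e^{-\Delta}$ cannot be avoided. The label is a long list of points, each carrying a random symbol. The input is an unordered random fraction $\rho$ of this list, after every point has taken one step in a graph.

An encoder that knows a small non-expanding set can select a point in that set and report its symbol. The label then leaves only about $1/\rho$ likely candidates for the report. If no such set exists, no selection rule survives the step. The encoder can only pool weak evidence from many points, and a fraction $\rho$ of such evidence reaches the label.

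Reductions from small-set expansion through symmetrized tuples of vertices, with erased coordinates, are due to Raghavendra, Steurer and Tulsiani [20], building on [18]. Their analysis uses an invariance principle. Ours uses the chain rule argument that tensorizes strong data processing inequalities [21], which gives the constant $\rho$ directly. Working one coordinate at a time to avoid invariance is similar in spirit to [22].

> **Construction 2 (Thinned Sample).** The parameters are a graph $G$, a rational $\rho\in(0,1)$, and integers $K,B,L,L'$. A *point* is an element of $\Omega=V\times[B]\times[K]$. We call its coordinates the vertex, the priority and the symbol.
>
> Draw independent uniform points $Y_1,\dots,Y_{L+L'}$. Independently for each $i$, set $X_i=\bot$ with probability $1-\rho$. Otherwise the point *survives*, and $X_i$ is $Y_i$ with its vertex moved by one step of $G$. Define
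> $$X=\text{the multiset }\{X_1,\dots,X_{L+L'}\},\qquad Y=(Y_1,\dots,Y_L).$$

For constant parameters, the table of $\mathbb P$ can be computed in time polynomial in the size of $G$.

For a function $g$ on $\Omega\cup\{\bot\}$, write
$$(Tg)(y)=\mathbb E[g(X_i)\mid Y_i=y]=(1-\rho)g(\bot)+\rho\,(Gg)(y),$$
where $G$ acts on the vertex coordinate. Variances and entropies of $g$ refer to the law of $X_i$, and those of $Tg$ refer to the law of $Y_i$.

**Lemma 4.** *Let $G$ be a NO instance. Let $\gamma\in(0,1/6]$ and $\kappa,\theta\in(0,1]$, and put $c_\gamma=(1+\gamma)^2/(1-3\gamma)$. If $g$ takes values in $[\kappa,1+\kappa]$ and $\operatorname{Var}g\le\delta/\theta$, then*
$$\operatorname{Ent}(Tg)\le\rho\,c_\gamma\operatorname{Ent}(g)+C_0\,\eta\delta,$$
*where $C_0$ depends only on $\gamma,\kappa,\theta,\rho,B$ and $K$.*

### E. The Computational Barrier - Theorem and Proof

**Theorem 3.** *Assume SSEH. Fix an integer $K\ge2$, a rational $\rho\in(0,1)$, and any $M\ge1$ and $\epsilon>0$. Given the table of $\mathbb P$, it is NP-hard to distinguish the following cases.*

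- *(a) $I_K^*\ge R-h(\rho)/\rho-\epsilon$.*
- *(b) Every encoder of size at most $M$ satisfies $I(Y;Z)\le\rho\,I(X;Z)+\epsilon$.*

*Proof.* Let $\Phi(t)=t\log t$ and $\omega(\kappa)=\max_{t\in[0,1]}|\Phi(t+\kappa)-\Phi(t)|$, which tends to zero with $\kappa$. We choose constants in the following order.

1. Take $\theta\in(0,1/10)$ with $h(5\theta)+5\theta R\le\epsilon$.
2. Take integers $\lambda$ and $B$ with $e^{-\rho\lambda}\le\theta$ and $B\ge(\lambda+1)^2/\theta$.
3. Take $\gamma$ and $\kappa$ with $(c_\gamma-1)+2\omega(\kappa)\le\epsilon/(2M)$. This fixes $C_0$.
4. Take $\eta$ with $2(\lambda+1)\eta\le\theta$ and $C_0(\lambda+1)\eta\le\epsilon/(2M)$.
5. Take $\delta\le\eta$ from SSEH, and set $L=\lceil\lambda/\delta\rceil$ and $L'=\lceil\theta/\delta\rceil$.

Then $\lambda\le L\delta\le\lambda+1$ and $\theta\le L'\delta\le2\theta$. We apply Construction 2 with these parameters.

*YES implies (a).* Let $S$ be the non-expanding set, and call a point *special* if its vertex lies in $S$. Let $Z$ be the symbol of the special point of $X$ with least priority, with ties broken at random. If $X$ has no special point, let $Z$ be uniform. The selection does not depend on the symbols, so $H(Z)=R$.

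Order the special points of $Y$ by priority, breaking ties by position. Let $J$ be the rank of the first one that survives. If none survives, continue the count with extra independent trials. Then $J$ is geometric with parameter $\rho$, so $H(J)=h(\rho)/\rho$.

The output $Z$ equals the symbol of the $J$-th special point of $Y$ unless one of four events occurs.

- No special point of $Y$ survives. This has probability $(1-\rho\delta)^L\le\theta$.
- Two special points of $Y$ share a priority. This has probability at most $(L\delta)^2/B\le\theta$.
- One of the first $L$ points enters or leaves $S$ in its step. This has probability at most $2\eta\delta L\le\theta$.
- Some $X_i$ with $i>L$ is special. This has probability at most $L'\delta\le2\theta$.

By Fano's inequality,
$$H(Z|Y)\le H(J)+H(Z|Y,J)\le h(\rho)/\rho+h(5\theta)+5\theta R,$$
which proves (a).

*NO implies (b).* Let $f$ be a function of $X$ with values in $[\kappa,1+\kappa]$. It is a symmetric function of $X_1,\dots,X_{L+L'}$. For $i\le L$, define the random functions
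$$g_i(x)=\mathbb E[f\mid Y_{<i},\,X_i=x],\qquad\tilde g_i(x)=\mathbb E[f\mid X_{<i},\,X_i=x].$$
The pairs $(X_i,Y_i)$ are independent, so $\mathbb E[f\mid Y_{\le i}]=(Tg_i)(Y_i)$. Telescoping $\mathbb E\,\Phi$ along this martingale gives
$$\operatorname{Ent}\big(\mathbb E[f|Y]\big)=\sum_{i\le L}\mathbb E\operatorname{Ent}(Tg_i). \tag{6}$$
Independence also gives $g_i(x)=\mathbb E[\tilde g_i(x)\mid Y_{<i}]$. Convexity and a second telescoping sum then give
$$\sum_{i\le L}\mathbb E\operatorname{Ent}(g_i)\le\sum_{i\le L}\mathbb E\operatorname{Ent}(\tilde g_i)=\operatorname{Ent}\big(\mathbb E[f\mid X_{\le L}]\big)\le\operatorname{Ent}(f). \tag{7}$$

Now fix any value of $Y_{<i}$. The variables $X_i,\dots,X_{L+L'}$ remain independent and identically distributed. By symmetry, the conditional mean of $f$ given any one $X_j$ among them is $g_i(X_j)$. After centering, these conditional means are orthogonal projections of $f$ onto mutually orthogonal subspaces. There are more than $L'$ of them, and $f$ has conditional variance at most one. Hence
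$$\operatorname{Var}g_i\le1/L'\le\delta/\theta .$$
Lemma 4 therefore applies to every $g_i$. Together with (6) and (7), it gives
$$\operatorname{Ent}\big(\mathbb E[f|Y]\big)\le\rho\,c_\gamma\operatorname{Ent}(f)+C_0(\lambda+1)\eta .$$

Next, let $f_0$ be any function of $X$ with values in $[0,1]$, and take $f=f_0+\kappa$. Subadditivity gives $\operatorname{Ent}(f)\le\operatorname{Ent}(f_0)\le1$. The shift by $\kappa$ changes the left side by at most $2\omega(\kappa)$. By our choice of constants,
$$\operatorname{Ent}\big(\mathbb E[f_0|Y]\big)\le\rho\operatorname{Ent}(f_0)+\epsilon/M .$$
Apply this to $f_0=p(z|\cdot)/\max_xp(z|x)$, multiply by $\max_xp(z|x)$, and integrate over $z$. By (1), the result is (b). ∎

**Corollary 1.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $K$ and $1<\Delta<R$. No randomized polynomial-time algorithm, even one given $\mathbb P$ exactly, returns a $K$-level encoder with $\mathbb E\,I(Y;Z)\ge e^{1-\Delta}R$ on every instance with $I_K^*\ge R-\Delta$.*

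*Proof.* For all $\rho\in(0,1)$,
$$\frac{h(\rho)}\rho=\log\frac1\rho+\frac{1-\rho}\rho\log\frac1{1-\rho}<\log\frac e\rho .$$
By continuity there are a rational $\rho<e^{1-\Delta}$ and an $\epsilon>0$ such that $h(\rho)/\rho+\epsilon\le\Delta$ and $\rho R+3\epsilon\le e^{1-\Delta}R$. Apply Theorem 3 with $M=K$.

In case (a), the supposed algorithm returns an encoder of value above $\rho R+2\epsilon$ with probability at least $\epsilon/R$. In case (b), no $K$-level encoder has value above $\rho R+\epsilon$. The value of a tabulated encoder can be computed to any constant accuracy, so repetition distinguishes the two cases. ∎

### F. Some Insights

*The dependence on $R$.* The sampling terms in Theorems 1 and 2 are products of $R$ with a quantity that does not involve $R$. This is the kind of linear dependence sought in [4], obtained here for encoders learned from the same data. The factor $e^{-\Delta}$ is different, since no amount of data removes it.

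*Nearly total loss.* Take $\Delta=\log(eR/\epsilon)$ in Corollary 1. A representation then exists that holds all but $\log R+O_\epsilon(1)$ of its $R$ nats about the label. Still, an efficient learner cannot guarantee $\epsilon$ nats.

*The approximation ratio.* Fix $\epsilon=1/2$ in Theorem 2 and consider instances with $I_K^*\ge c_0$. The algorithm is within a factor $2(K/R)I_K^*e^{-I_K^*}=O(K/\log K)$ of optimal. Corollary 1 with $\Delta=R-c_0$ shows that this order is best possible. The same order is known for two-variable constraint satisfaction over $K$ symbols [23], [24].

*Stochastic hidden layers.* Fix $\beta>1$ and take $\rho<1/\beta$. In case (a), some $K$-level encoder has
$$\beta I(Y;Z)-I(X;Z)\ge(\beta-1)R-\beta\big(h(\rho)/\rho+\epsilon\big),$$
which is large when $K$ is large. In case (b), this objective is at most $\beta\epsilon$ for every encoder of size at most $M$, and a constant encoder already scores zero. Since $M$ is arbitrary, this covers every fixed width and noise level of the layers described in Section II. Under our hypotheses, an explanation of why training finds good bottlenecks of fixed width must therefore use special properties of the data.

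## V. Tightness of Bounds

The table evaluates our bounds on the retained fraction $I(Y;Z)/R$, for fixed $\Delta$ and large $R$ and $m/n$. The last column is the solution $\rho$ of $h(\rho)/\rho=\Delta$. By Theorem 3, guaranteeing any larger fraction is hard.

| $\Delta$ (bits) | Exact optimization | Efficiently achievable | Computational barrier |
|---|---|---|---|
| 1 | 1 | 0.50 | 0.77 |
| 2 | 1 | 0.25 | 0.50 |
| 4 | 1 | 0.063 | 0.16 |
| 8 | 1 | 0.0039 | 0.011 |

The last two columns always differ by a factor less than $e$. This factor arises because the rank $J$ in Theorem 3 is geometric. A uniform choice among $1/\rho$ candidates would have entropy $\log(1/\rho)$ and would close the gap.

Theorems 1 and 2 are unconditional. Theorem 3 is a worst-case statement that depends on SSEH and uses a growing label alphabet. It concerns encoders of bounded size, and makes no claim about encoders limited only through $I(X;Z)$.

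## VI. Conclusion

This paper separated the information that a learned bottleneck loses to sampling from the information that it loses to computation. When the best representation wastes a bounded amount of its capacity, a dataset of linear size makes the first loss a small fraction of the total. The second loss does not vanish. Under SSEH, the best efficient guarantee lies between $(1-o(1))e^{-\Delta}R$ and $e^{1-\Delta}R$ as $R-\Delta$ grows, and a single random layer on semidefinite features attains the lower value. The exact constant between $1$ and $e$ remains open.

## Appendix

### A. Proof of Lemma 1

For (i), take $b\equiv1$ or $a\equiv1$ in Definition 1.

Grothendieck's inequality states that, for any real matrix $H$ and vectors of norm at most one,
$$\Big|\sum_{x,y} H_{xy}\langle v_x,u_y\rangle\Big|\le K_G\max_{a_x,b_y\in\{\pm1\}}\sum_{x,y} H_{xy}a_xb_y ,$$
with $K_G<1.79$ [25]. Taking $H=\mathbb P-\hat{\mathbb P}$ gives (ii).

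For (iii), $\zeta$ is the maximum of $2^n$ centered variables. Each is sub-Gaussian with variance proxy $1/m$, by Hoeffding's lemma. Thus $\mathbb E\zeta\le\sqrt{2n\log2/m}$. ∎

### B. Proof of Lemma 2

Let $k=\delta|V|\ge2$. Every set $W\subseteq V$ satisfies
$$\langle1_W,G1_W\rangle\le\eta\delta\,(1+2|W|^2/k^2). \tag{8}$$
Indeed, if $|W|\le k$, enlarge $W$ to size $k$. Otherwise, average the NO condition over random $k$-element subsets of $W$. Such a subset contains any one or two given vertices of $W$ with probability at least $k^2/(2|W|^2)$.

Let $\varphi=\max\{1_U,G1_U\}$, which takes values in $[0,1]$ and has mean at most $2C\delta$. Form a random set $W$ by including each vertex $v$ independently with probability $\varphi(v)$. Since $G$ is symmetric and has nonnegative entries,
$$\|G1_U\|^2=\langle1_U,G(G1_U)\rangle\le\langle\varphi,G\varphi\rangle\le\mathbb E\langle1_W,G1_W\rangle .$$
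We have $\mathbb E|W|^2\le(2Ck)^2+2Ck\le5C^2k^2$, so (8) completes the proof. ∎

### C. Proof of Lemma 3

Let $\bar v=\mathbb Ev_X$. Then $\|\bar v\|^2\le A/K$, and so
$$2\mu^2\|\bar v\|\le4Re^{-R/2}\sqrt A\le3A. \tag{9}$$
Fix $y$. Put $d=\mathbb E[v_X|Y=y]-\bar v$ and $r=\|d\|\le2$, and let $D_y=\mathbb E_wD(\mathbb P_{Z|y}\|\mathbb P_Z)$. It suffices to prove that $D_y\ge(\mu^2/2-112A)r^2$.

We use the variational inequality $D(P\|Q)\ge\mathbb E_P\phi-\log\mathbb E_Qe^\phi$, with
$$\phi(z)=\mu\langle w_z,d\rangle-\mu^2r^2/2 .$$
Fix an input $x$. Jointly over $w$ and $N$, the scores $\Gamma_z$ are independent standard Gaussians. The residuals $\langle w_z,d\rangle-\langle d,v_x\rangle\Gamma_z$ are centered Gaussians of variance $r^2-\langle d,v_x\rangle^2$, independent of all the scores.

The maximum is a 1-Lipschitz function of the scores. Gaussian concentration [26, Theorem 5.5] therefore gives $\mathbb E\,e^{t\max_z\Gamma_z}\le e^{t\mu+t^2/2}$ for all real $t$. Averaging over $w$ and $N$, we obtain
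$$\mathbb E[\phi(Z)|x]=\mu^2\langle d,v_x\rangle-\mu^2r^2/2,\qquad\mathbb E[e^{\phi(Z)}|x]\le e^{\mu^2\langle d,v_x\rangle}. \tag{10}$$
In particular, $\mathbb E[\phi(Z)|y]=\mu^2r^2/2+\mu^2\langle d,\bar v\rangle$.

*The case $r\le1/4$.* Let $\xi=\langle d,v_X-\bar v\rangle$, with $X$ drawn from its marginal. By (10) and Jensen's inequality in $w$,
$$D_y\ge\mu^2r^2/2-\log\mathbb E\,e^{\mu^2\xi}.$$
We have $\mathbb E\xi=0$, $\mathbb E\xi^2\le Ar^2/K$ and $|\xi|\le1/2$. The exponential series gives
$$e^{\mu^2\xi}\le1+\mu^2\xi+4\xi^2e^{\mu^2/2}\le1+\mu^2\xi+4K\xi^2 .$$
Hence $D_y\ge(\mu^2/2-4A)r^2$.

*The case $r>1/4$.* Let $\mathbb U$ be uniform on $[K]$, and write
$$D(\mathbb P_{Z|y}\|\mathbb P_Z)=D(\mathbb P_{Z|y}\|\mathbb U)-\sum_zp(z|y)\log\big(Kp(z)\big). \tag{11}$$
For each fixed $z$ we have $\mathbb E_we^{\phi(z)}=1$. By the variational inequality, (9) and (10), the first term of (11) has mean at least $\mu^2r^2/2-3A$.

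By Jensen's inequality, the sum in (11) has mean at most $\log(K\Pr[Z=Z'])$. Here $Z$ encodes an input drawn from $\mathbb P_{X|y}$, and $Z'$ encodes an independent input drawn from $\mathbb P_X$. They use the same $w$ and independent noise.

Given the inputs $x$ and $x'$, the two score vectors are standard Gaussian with coordinatewise correlation $t=\langle v_x,v_{x'}\rangle$. Expanding the indicators of the events $\{Z=z\}$ in Hermite polynomials gives
$$K\Pr[Z=Z'\mid x,x']=\sum_{j\ge0}a_jt^j,\qquad a_j\ge0,\quad a_0=1,\quad\sum_ja_j=K .$$
By symmetry, $\mathbb E[\Gamma_z1_{Z=z}]=\mu/K$, and $\mathbb E[\Gamma_{z'}1_{Z=z}]=-\mu/(K(K-1))$ for $z'\ne z$. Thus $a_1=K\mu^2/(K-1)\le2\mu^2$.

Since $|\mathbb Et|\le\|\bar v\|$ and $\mathbb Et^2\le A/K$, it follows from (9) that
$$K\Pr[Z=Z']\le1+2\mu^2\|\bar v\|+K\,\mathbb Et^2\le1+4A .$$
Hence $D_y\ge\mu^2r^2/2-7A\ge(\mu^2/2-112A)r^2$. ∎

### D. Proof of Lemma 4

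Give $\Omega$ the uniform measure. Since $G$ is a contraction, every function $s$ on $\Omega\cup\{\bot\}$ satisfies
$$\operatorname{Var}(Ts)\le\rho^2\|Gs\|_\Omega^2\le\rho^2\|s\|_\Omega^2\le\rho\,\mathbb Es^2 . \tag{12}$$

Let $a=\mathbb Eg\ge\kappa$ and $\psi(t)=(a+t)\log(1+t/a)-t$. Then $\operatorname{Ent}(g)=\mathbb E\psi(g-a)$ and $\operatorname{Ent}(Tg)=\mathbb E\psi(Tg-a)$. For $t>-a$ we have $0\le\psi(t)\le t^2/a$ and $\psi''(t)=1/(a+t)$, and $\psi(0)=\psi'(0)=0$.

Split $g-a=s+b$, where $s=(g-a)1_{\{|g-a|\le\gamma a\}}$. Taylor's theorem gives
$$\operatorname{Ent}(g)\ge\frac{\mathbb Es^2}{2a(1+\gamma)}. \tag{13}$$

Put $s'=Ts-\mathbb Es$ and $b'=Tb-\mathbb Eb$. Then $t:=Tg-a=s'+b'$ and $|s'|\le2\gamma a$. We bound $\psi(t)$ pointwise.

- If $t\ge-3\gamma a$, then $\psi(t)\le t^2/(2a(1-3\gamma))$, and $t^2\le(1+\gamma)s'^2+(1+1/\gamma)b'^2$.
- If $t<-3\gamma a$, then $|b'|\ge|t|/3$, and so $\psi(t)\le9b'^2/a$.

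Since $\gamma\le1/6$, in both cases
$$\psi(t)\le\frac{(1+\gamma)\,s'^2}{2a(1-3\gamma)}+\frac{2\,b'^2}{\gamma\kappa}.$$
Taking expectations and using (12) and (13), we get
$$\operatorname{Ent}(Tg)\le\rho\,c_\gamma\operatorname{Ent}(g)+\frac2{\gamma\kappa}\|Gb\|_\Omega^2 .$$

By Chebyshev's inequality, $b(X_i)\neq0$ with probability at most $\delta/(\theta\gamma^2\kappa^2)$. Fix a priority and a symbol. The set $U$ of vertices at which $b\ne0$ then has measure at most $C\delta$, where $C=BK/(\rho\theta\gamma^2\kappa^2)$. Since $|b|\le1$, we have $|Gb|\le G1_U$ for this priority and symbol. Lemma 2 and averaging give $\|Gb\|_\Omega^2\le11C^2\eta\delta$. The lemma follows with $C_0=22C^2/(\gamma\kappa)$. ∎
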